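# A NEAR-OPTIMAL REDUCTION OF FAIRNESS-AWARE FEDERATED LEARNING TO REWEIGHTED TRAINING, FOR LOSSES WITH CONVEX SQUARE ROOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to make federated learning fair is to reweight the clients and train again. We determine how often this must be done for the fairness-aware (FAFL) objective, the largest weighted loss when the weight of client $i$ is capped at a personal level $c_i$. We assume that training runs are exact and that the square roots of the losses are convex, as in least squares over a convex model class. An accelerated reweighting method reaches relative error $\epsilon$ in $O(\sqrt{\tau/\epsilon})$ runs, where $\tau=\sum_ic_i$. This bound does not involve the number of clients, the dimension or the conditioning. We then find the dependence on each cap. Sort the caps in decreasing order and let $T$ be the least positive integer with $\sum_{i>T}\min\{c_i,1/T\}\le\epsilon T^2$. With unrestricted server computation, $O(T\log^3(2T/\epsilon))$ runs suffice. If $\tau\ge2$ and $\epsilon<1/24$, every randomized algorithm that sees the losses only through training runs needs $\Omega(T)$ of them. We prove an analogous characterization for exp-concave losses.

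## 1 INTRODUCTION

Federated learning systems are built to minimize a weighted average of client losses (McMahan et al., 2017). A model with a small average loss may still serve some clients badly, so Mohri et al. (2019) proposed to minimize the worst weighted average. The FAFL framework (Anonymous) makes this criterion adjustable. Client $i$, which holds a share $p_i$ of the data, has its own level $\alpha_i$, and its weight is capped at $c_i=p_i/\alpha_i$. Equal levels give the conditional value at risk, or CVaR (Rockafellar and Uryasev, 2000; Pillutla et al., 2021).

The FAFL paper starts from the observation that reweighting is the natural remedy for unfairness, but that the right weights are unknown. It avoids searching for them by changing the local losses. The inequality behind its first generalization bound also shows what a single weighting achieves: training with weights $c_i$ is optimal within a factor $\tau=\sum_ic_i$. We ask how many weightings must be tried to reduce this factor to $1+\epsilon$, and how the answer depends on the personal levels. This number measures the cost of fair training in units of ordinary training.

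Reductions of this kind usually rely on multiplicative weights (Agarwal et al., 2018; Zhai et al., 2021). They need about $\epsilon^{-2}$ runs for bounded losses, and the count grows with the range of the losses. For linear losses such dependence is unavoidable in general (Klein and Young, 2015). Dual acceleration (Nesterov, 2005) improves the dependence on $\epsilon$ for strongly convex Lipschitz losses, but its bound involves their conditioning.

Bounds free of conditioning are known for the maximum of least-squares losses, where reweighting goes back to Lawson (1961). Building on Christiano et al. (2011), Ene and Vladu (2019) use $\tilde O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ reweightings for $n$ scalar residuals. Manoj and Patel (2026) handle $n$ groups with $\tilde O(\min\{\mathrm{rank},n\}^{1/3}\epsilon^{-2/3})$ linear systems, which use matrix-valued weights. These methods do not exploit caps. The lower bounds of Carmon et al. (2021), Lan and Zhang (2023) and Adil et al. (2024) concern gradient or proximal oracles, and not complete training runs.

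For exact runs and losses with convex square roots, we prove the following.

- **A bound in terms of $\tau$.** A deterministic method that changes only the scalar client weights needs $O(\sqrt{\tau/\epsilon})$ runs (Theorem 1). For CVaR at level $\alpha$ this is $O(1/\sqrt{\alpha\epsilon})$, however many clients there are.
- **A bound for every choice of levels.** We define an explicit quantity $T_\alpha(\epsilon)$ and show that this many runs suffice up to logarithms, if server computation is free (Theorem 2). For equal caps it is of order $\min\{\sqrt{\tau/\epsilon},(n/\epsilon)^{1/3},n\}$.
- **A matching lower bound.** If $\tau\ge2$ and $\epsilon<1/24$, every randomized reweighting algorithm needs $\Omega(T_\alpha(\epsilon))$ runs (Theorem 3). This holds already for least squares over a simplex with one sample per client.

Theorem 4 gives corresponding bounds for exp-concave losses.

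Section 2 fixes notation, and Section 3 defines the model. Section 4 presents the algorithm and Section 5 states the guarantees. The proofs are in the appendix.

## 2 PRELIMINARIES

**Notation.** Products, quotients, squares, maxima, positive parts and inequalities of vectors are coordinatewise. We write $\|g\|_y^2=\sum_iy_ig_i^2$. Logarithms are natural, and hidden constants are absolute unless stated otherwise.

**Federated learning scenario.** There are $n$ clients with losses $f_i:\mathcal W\to[0,\infty)$ on a convex set $\mathcal W$. We put $f=(f_1,\dots,f_n)$ and $r=\sqrt f$. The caps $c_i=p_i/\alpha_i\in(0,1]$ are sorted so that $c_1\ge\dots\ge c_n$, and $\tau=\sum_ic_i\ge1$. The FAFL objective is

$$F(\omega)=\max_{\lambda\in\Lambda}\langle\lambda,f(\omega)\rangle,\qquad \Lambda=\Big\{\lambda:\ 0\le\lambda\le c,\ \sum_i\lambda_i=1\Big\},$$

and $F^*=\inf F$. By Lemma 1 of the FAFL paper,

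$$F(\omega)=\min_{\eta\ge0}\Big\{\eta+\sum_ic_i(f_i(\omega)-\eta)_+\Big\}.\tag{1}$$

Let $\psi(y)=\inf_\omega\langle y,f(\omega)\rangle$. We assume throughout that this infimum is attained for every $y\ge0$. The function $\psi$ is concave, nondecreasing and positively homogeneous. For convex losses, the minimax theorem gives $F^*=\max_{\lambda\in\Lambda}\psi(\lambda)$.

**Assumption 1.** *Each $r_i=\sqrt{f_i}$ is convex.*

The assumption holds when $f_i$ is a sum of squares of nonnegative convex functions. It covers the squared loss and the squared hinge loss over a convex class of predictors, with or without a ridge penalty. It requires no smoothness and no bound on the losses.

## 3 FAIR LEARNING BY REWEIGHTING

### 3.1 PROBLEM FORMULATION

**Definition 1 (Reweighting algorithm).** *A run with weights $y\ge0$ returns a minimizer $\omega$ of $\langle y,f\rangle$, together with the losses $f(\omega)$. A reweighting algorithm knows $\mathcal W$ and $c$, and learns about the losses only through adaptively chosen runs. It may be randomized and may output any point of $\mathcal W$. Its guarantee must hold however ties between minimizers are broken.*

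A run models ordinary federated training carried to convergence. For unconstrained least squares it takes one aggregation of the normal equations, followed by a report of the losses. The run with weights $c/\tau$ satisfies

$$F(\omega)\le\langle c,f(\omega)\rangle=\tau\psi(c/\tau)\le\tau F^*.\tag{2}$$

**Definition 2.** *For integers $T\ge1$ and $\epsilon\in(0,1]$, let*

$$\mathcal E(T)=\frac1{T^2}\sum_{i>T}\min\Big\{c_i,\frac1T\Big\},\qquad T_\alpha(\epsilon)=\min\{T\ge1:\mathcal E(T)\le\epsilon\}.$$

Note that $\mathcal E(kT)\le\mathcal E(T)/k^2$ for integers $k\ge1$. The table gives three examples.

| Caps | Order of $T_\alpha(\epsilon)$ |
|---|---|
| $\tau\ge2$ and all $c_i\le\sqrt{\epsilon/\tau}$ | $\sqrt{\tau/\epsilon}$ |
| all $c_i=\tau/n$ | $\min\{\sqrt{\tau/\epsilon},\ (n/\epsilon)^{1/3},\ n\}$ |
| $c_i\asymp i^{-\beta}$ with $\beta>1$ (constants depend on the law) | $\min\{\epsilon^{-1/(1+\beta)},\ n\}$ |

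### 3.2 CONNECTION TO PROXIMAL GRADIENT STEPS

The supergradients $f(\omega)$ of $\psi$ can be very large, which makes it hard to accelerate in the weights. We therefore accelerate in the product of the weights and the root losses. For $u,\lambda\ge0$, define

$$L(u,\lambda;r)=\sum_i\Big(2u_ir_i-\frac{u_i^2}{\lambda_i}\Big)=\langle\lambda,r^2\rangle-\sum_i\frac{(u_i-\lambda_ir_i)^2}{\lambda_i},\tag{3}$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. This function is jointly concave in $(u,\lambda)$ and affine in $r$.

**Lemma 1.** *Under Assumption 1, let $\omega$ minimize $\langle y,f\rangle$ and put $x=y\,r(\omega)$. Then $L(x,y;r')\ge\psi(y)$ for every $r'$ in the convex hull of $r(\mathcal W)$.*

Informally, given $z\ge0$, choose $y\in\Lambda$ to minimize $\sum_iz_i^2/y_i$ and run with weights $y$. The move from $z$ to $y\,r(\omega)$ is a proximal gradient step on the dual problem, in the metric $1/y$. This variational view of reweighting is standard (Bach et al., 2012). The difficulty is that the step is short on clients whose weight is small.

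## 4 THE PROPOSED ALGORITHM

The algorithm works in phases, each of which halves the error. A phase keeps all weights above a floor, as in Christiano et al. (2011). Our floor is computed by the previous phase and comes with a certificate.

**Definition 3 (Anchor).** *Let $0<\mu\le c$. A pair $(\omega^0,\lambda^0)\in\mathcal W\times\Lambda$ is a $(\gamma,\mu)$-anchor if $\lambda^0\ge\mu$,*

$$\psi(\lambda^0)\ge F^*-\gamma,\qquad\text{and}\qquad\langle\lambda,\ f(\omega^0)+\mu/\lambda^0\rangle\le F^*+\gamma\quad\text{for all }\lambda\in\Lambda.$$

The last condition implies that near-optimal weights cannot be much larger than $\lambda^0$ on average. We enforce it with a logarithmic barrier, as in interior point methods. Fix $\theta=1/30$, write $r^0=r(\omega^0)$ and $f^0=f(\omega^0)$, and set

$$\Lambda'=(1-\theta)\Lambda+\theta\lambda^0,\qquad B(y)=2\sum_i\mu_i\log\frac{y_i}{\theta\lambda_i^0},\qquad D(y)=\psi(y)+B(y).$$

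Algorithm 1 extrapolates as in Beck and Teboulle (2009), and it separates serious steps from null steps as bundle methods do. It extrapolates toward a point $v_t\in\mathbb R^n$, which a *hint rule* computes from $g_1,\dots,g_{t-1}$.

---

**Algorithm 1** One phase of accelerated reweighting

**Input:** a $(\gamma,\mu)$-anchor, integers $K,M\ge1$, and a hint rule.

1. Run with weights $\lambda^0$, obtaining root losses $r$. Set $x=\lambda^0r$, $\Phi=D(\lambda^0)$ and $t=1$.
2. While $t\le M$:
   - Set $z=(1-1/K)x+v_t/K$.
   - Let $y$ minimize $\sum_i(z_i)_+^2/y_i-B(y)$ over $\Lambda'$.
   - Run with weights $y$, obtaining $\omega$ and $r=r(\omega)$. Set $g=r-z_+/y$.
   - *Serious step:* if $D(y)\ge\Phi+\theta\gamma/K$, set $x=yr$ and $\Phi=D(y)$.
   - *Null step:* otherwise, store $(\omega_t,r_t,y_t,g_t)=(\omega,r,y,g)$ and increase $t$ by one.
3. For a probability vector $\pi$ on the null steps, let $\bar\omega,\bar r,\bar y,\bar\psi$ be the $\pi$-averages of $\omega_t,r_t,y_t,\psi(y_t)$. Let $\tilde r=(\bar r+5\theta r^0)/(1+5\theta)$. Choose $\pi$ to minimize
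$$G(\pi)=\max_{\lambda\in\Lambda}\big\langle\lambda,\ \tilde r^2+\tfrac32\mu/\bar y\big\rangle-\bar\psi.$$

**Output:** $\omega^+=(\bar\omega+5\theta\omega^0)/(1+5\theta)$ and $\lambda^+=\max\{\kappa\bar y,\mu\}$, where $\kappa\in[1-\|\mu\|_1,1]$ makes $\lambda^+$ sum to one.

---

We use two hint rules. Let $I=\{i:f_i^0>6\}$. Put $\hat u_i=c_ir_i^0$ for $i\in I$, and $\hat u_i=0$ otherwise.

**Gradient rule.** Set $v_1=\hat u$ and $v_{t+1}=v_t+\theta K\lambda^0g_t$.

**Centroid rule.** Take a product of Laplace distributions centered at $\hat u$, with the scales given in Appendix D. Let $v_t$ be its mean conditioned on $\{w:\langle g_s,w-v_s\rangle\ge0\text{ for all }s<t\}$.

**Outer loop.** Start from a model $\omega$, and stop if $F(\omega)=0$. Otherwise divide all losses by $F(\omega)$, so that $F^*\le1$. Together with any $\lambda^0\in\Lambda$ satisfying $\lambda^0\ge\mu$, the model $\omega$ forms a $(2,\mu)$-anchor. Run phases with $\gamma=2,1,1/2$. If the resulting model has $F<1/2$, restart the loop from that model. Otherwise continue until the anchor has $\gamma\le\epsilon/4$, and return its model.

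## 5 THEORETICAL RESULTS

### 5.1 CONVERGENCE ANALYSIS

The hint rule only has to compete with the convex set

$$Z=\{(u,\lambda)\in\mathbb R_+^n\times\Lambda:\ L(u,\lambda;r^0)\ge F^*-\gamma\}.$$

**Lemma 2.** *Let Assumption 1 hold, and let $F^*\le1$, $\gamma\le2$ and $\|\mu\|_1\le\theta^2\gamma$. Suppose that for every $(u,\lambda)\in Z$ some null step $t\le M$ satisfies*

$$2\langle g_t,u-v_t\rangle\le\theta K\|g_t\|_{\lambda^0}^2+\theta\gamma.\tag{4}$$

*Then Algorithm 1 makes at most $1+32K+M$ runs and returns a $(\gamma/2,\mu)$-anchor.*

#### 5.1.1 THE GRADIENT RULE

**Theorem 1.** *Under Assumption 1, for all caps and all $\epsilon\in(0,1]$, a deterministic reweighting algorithm finds $\omega$ with $F(\omega)\le(1+\epsilon)F^*$ in $O(\sqrt{\tau/\epsilon})$ runs.*

The output is a convex combination of trained models. Between runs, the server minimizes a separable convex function over a box with one linear constraint. It also solves one convex program at the end of each phase.

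#### 5.1.2 THE CENTROID RULE

Theorem 1 is wasteful when some caps are large, because only a few clients can carry large weight at the same time. The centroid rule exploits this sparsity.

**Theorem 2.** *Under Assumption 1, for all caps and all $\epsilon\in(0,1]$, a deterministic reweighting algorithm finds $\omega$ with $F(\omega)\le(1+\epsilon)F^*$ in*

$$O\Big(T_\alpha(\epsilon)\log^3\frac{2T_\alpha(\epsilon)}\epsilon\Big)$$

*runs. The algorithm computes exact centroids, and their cost is not counted.*

The rule combines the center of gravity method (Levin, 1965) with a PAC-Bayes margin argument (Langford and Shawe-Taylor, 2002). Its gain comes from pairing an $\ell_1$ bound on the solution with Euclidean smoothness, a setting highlighted by Guzmán (2015).

**Remark 1.** The FAFL paper asks about uncertainty sets that also bound the weights from below. Both theorems extend to such sets. Suppose the constraints are $a\le\lambda\le b$, with $0\le a<b$ and $\nu=1-\sum_ia_i>0$. Use the losses $\langle a,f\rangle+\nu f_i$ and the caps $\min\{1,(b_i-a_i)/\nu\}$. These losses satisfy Assumption 1, and a run on them is a run on $f$.

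### 5.2 LOWER BOUNDS

**Theorem 3.** *Fix caps with $\tau\ge2$, an integer $T\ge1$, and a randomized reweighting algorithm that makes at most $T$ runs. There is a least-squares instance, with $\mathcal W$ a simplex and one sample per client, on which its output satisfies*

$$F(\hat\omega)\ge\Big(1+\frac1{24}\min\{1,\mathcal E(1600T)\}\Big)F^*>0$$

*with probability at least $4/5$. Hence, for $\epsilon<1/24$, reaching relative error $\epsilon$ with probability at least $1/2$ on all such instances requires $T\ge T_\alpha(\epsilon)/8000$.*

The condition $\tau\ge2$ holds when all $\alpha_i\le1/2$. Some condition is needed, since one run is exact when $\tau=1$. For $\tau\ge2$ and $\epsilon<1/24$, Theorem 2 is thus optimal up to logarithms for each individual cap vector. If also all $c_i\le\sqrt{\epsilon/\tau}$, then Theorem 1 is optimal up to a constant.

### 5.3 EXP-CONCAVE LOSSES

A loss is exp-concave if $e^{-f_i}$ is concave. Cross-entropy has this property on any convex class of predictive distributions where it is finite. After scaling, so do logistic regression with bounded margins and all strongly convex Lipschitz losses.

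**Theorem 4.** *Let the losses be nonnegative and exp-concave, and let $\epsilon\in(0,1]$. A deterministic reweighting algorithm finds $\omega$ with $F(\omega)\le F^*+\epsilon(1+F^*)$ in*

$$O\Big(\min\Big\{T_\alpha(\epsilon)\log^3\frac{2T_\alpha(\epsilon)}\epsilon,\ \frac{\log(2\tau)}\epsilon\Big\}\Big)$$

*runs, with server computation not counted. If $\tau\ge2$, any budget $T\ge1$ with which a randomized reweighting algorithm guarantees this accuracy with probability at least $1/2$ satisfies $T=\Omega(\min\{T_\alpha(\epsilon),1/\epsilon\})$.*

## 6 CONCLUSION

For losses with convex square roots, $\tau\ge2$ and $\epsilon<1/24$, the number of reweighted runs needed for FAFL is $T_\alpha(\epsilon)$ up to logarithms. The formula shows how each personal level contributes. With a budget of about $T$ runs, the $T$ clients with the largest caps add nothing to the error. Every other client adds about $\min\{c_i,1/T\}/T^2$.

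We assumed exact runs, and we did not analyze the cost of computing centroids. The upper bounds do not cover convex losses without curvature. The lower bound does not cover methods that inspect gradients or change the local losses, such as the `rFedFair` method of the FAFL paper. It remains open whether the logarithms in Theorem 2 are needed, and what replaces $T_\alpha(\epsilon)$ for a general convex uncertainty set.

## REFERENCES

D. Adil, B. Bullins, A. Jambulapati, and A. Sidford. Convex optimization with $p$-norm oracles. arXiv:2410.24158, 2024.

A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. In *ICML*, 2018.

Anonymous. Fairness-aware federated learning. Manuscript under double-blind review.

S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Transactions on Information Theory*, 1972.

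F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 2012.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *COLT*, 2021.

P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391, 2019.

K. Fan, I. Glicksberg, and A. J. Hoffman. Systems of inequalities involving convex functions. *Proceedings of the AMS*, 1957.

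C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. In *COLT*, 2015.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

G. Lan and Z. Zhang. Optimal methods for convex risk-averse distributed optimization. *SIAM Journal on Optimization*, 2023.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *NIPS*, 2002.

C. L. Lawson. *Contributions to the theory of linear least maximum approximation*. PhD thesis, UCLA, 1961.

A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 1965.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 2007.

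N. S. Manoj and K. K. Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252, 2026.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. In *ICML*, 2019.

Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

K. Pillutla, Y. Laguel, J. Malick, and Z. Harchaoui. Federated learning with superquantile aggregation for heterogeneous data. arXiv:2112.09429, 2021.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

R. Zhai, C. Dan, A. S. Suggala, Z. Kolter, and P. Ravikumar. Boosted CVaR classification. arXiv:2110.13948, 2021.

## A PROOF OF LEMMA 1

Since $L$ is affine in its last argument, it suffices to take $r'=r(\omega')$. Write $r=r(\omega)$. For $s\in[0,1]$, Assumption 1 gives

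$$0\le r((1-s)\omega+s\omega')\le r+s(r'-r).$$

By optimality of $\omega$, we get $\|r+s(r'-r)\|_y^2\ge\|r\|_y^2$. Differentiating at $s=0$ yields $\langle x,r'\rangle\ge\|r\|_y^2=\psi(y)$. Therefore $L(x,y;r')=2\langle x,r'\rangle-\psi(y)\ge\psi(y)$. □

## B PROOF OF LEMMA 2

We first bound a single step. The bound also holds when $\mu=0$.

**Lemma B.1.** *Let $x=y'r'$ and $\Phi=D(y')$, where $r'$ comes from a run with weights $y'\in\Lambda'$. Compute $z,y,r,g$ from $x$ and any $v\in\mathbb R^n$ as in Algorithm 1. Then for all $u\ge0$ and $\lambda\in\Lambda'$,*

$$\begin{aligned}L(u,\lambda;r)+2\langle\lambda,\mu/y\rangle\le{}&\psi(y)+(K-1)(D(y)-\Phi)+2\|\mu\|_1\\&+2\langle g,u-v\rangle-\theta K\|g\|_{\lambda^0}^2.\end{aligned}\tag{B.1}$$

*Proof.* Put $b=z_+/y$, so that $r=b+g$. Optimality of $y$ gives $\langle\lambda-y,\ b^2+2\mu/y\rangle\le0$ for all $\lambda\in\Lambda'$. By (3),

$$L(u,\lambda;r)=2\langle u,g\rangle+L(u,\lambda;b)\le2\langle u,g\rangle+\langle\lambda,b^2\rangle.$$

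Combining these two facts,

$$L(u,\lambda;r)+B(y)+2\langle\lambda-y,\mu/y\rangle\le m(u):=2\langle u,g\rangle+\|b\|_y^2+B(y).\tag{B.2}$$

We evaluate the affine function $m$ at $x$, $z$ and $v$.

Take $(u,\lambda)=(x,y')$ in (B.2). Since $B$ is concave with gradient $2\mu/y$, the left side is at least $L(x,y';r)+B(y')$. Lemma 1 then gives $m(x)\ge\Phi$.

Wherever $z_i<0$, we have $b_i=0$ and so $g_i=r_i\ge0$. Therefore

$$m(z)\le m(z_+)=2\langle yb,r-b\rangle+\|b\|_y^2+B(y)=D(y)-\|g\|_y^2.$$

Finally, $v=Kz-(K-1)x$ and $y\ge\theta\lambda^0$. Hence

$$m(v)\le D(y)+(K-1)(D(y)-\Phi)-\theta K\|g\|_{\lambda^0}^2.$$

Substituting $m(u)=m(v)+2\langle g,u-v\rangle$ into (B.2) proves (B.1). □

*Proof of Lemma 2.* **Counting runs.** For $h>0$,

$$2\log(h/\theta)\le\theta h+2\log(2/\theta^2)\le\theta h+1/\theta.$$

For $y\in\Lambda'\subseteq\Lambda$, we have both $\psi(y)\le F^*$ and $\psi(y)\le\langle y,f^0\rangle$. Thus

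$$D(y)\le(1-\theta)F^*+\theta\langle y,f^0+\mu/\lambda^0\rangle+\|\mu\|_1/\theta\le F^*+2\theta\gamma.$$

Initially $\Phi\ge\psi(\lambda^0)\ge F^*-\gamma$. So there are at most $(1+2\theta)K/\theta=32K$ serious steps.

**Mixing the null steps.** At a null step, $(K-1)(D(y)-\Phi)\le\theta\gamma$. Also $2\|\mu\|_1\le\theta\gamma$. By (B.1) and (4), for each $(u,\lambda)\in Z$ with $\lambda\in\Lambda'$ there is a $t$ with

$$L(u,\lambda;r_t)+2\langle\lambda,\mu/y_t\rangle-\psi(y_t)-3\theta\gamma\le0.$$

We use the theorem of Fan et al. (1957): if finitely many real concave functions on a convex set are nowhere all positive, then some convex combination of them is everywhere nonpositive. Let $\pi$ be such a combination. Since $1/y$ is convex,

$$J(u,\lambda):=L(u,\lambda;\bar r)+2\langle\lambda,\mu/\bar y\rangle\le\bar\psi+3\theta\gamma\quad\text{for }(u,\lambda)\in Z,\ \lambda\in\Lambda'.\tag{B.3}$$

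The function $J$ is concave, and $\bar\psi\le\psi(\bar y)\le F^*$.

**Extending to $Z$.** Let $x^0$ be the initial value of $x$. By Lemma 1, $(x^0,\lambda^0)\in Z$ and $J(x^0,\lambda^0)\ge F^*-\gamma$. Given $(u,\lambda)\in Z$, apply (B.3) at $(1-\theta)(u,\lambda)+\theta(x^0,\lambda^0)$. Concavity gives

$$(1-\theta)(J(u,\lambda)-F^*)\le\bar\psi-F^*+4\theta\gamma.\tag{B.4}$$

In particular, $J\le F^*+5\theta\gamma$ on $Z$.

Let $\lambda^*$ maximize $\psi$ on $\Lambda$, and let $u^*$ be the vector that Lemma 1 associates with it. Then $L(u^*,\lambda^*;r^0)\ge F^*$ and $J(u^*,\lambda^*)\ge F^*$. So this point lies in $Z$, and (B.4) yields

$$\bar\psi\ge F^*-4\theta\gamma.\tag{B.5}$$

**Extending beyond $Z$.** Take $u\ge0$ and $\lambda\in\Lambda$ such that $\Delta=F^*-L(u,\lambda;r^0)$ is finite. The anchor property and (3) give $\Delta\ge-\gamma$.

If $\Delta\le\gamma$, the point is in $Z$, so $J(u,\lambda)-F^*\le5\theta\gamma$. If $\Delta>\gamma$, then

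$$(1-\gamma/\Delta)(u^*,\lambda^*)+(\gamma/\Delta)(u,\lambda)\in Z,$$

and concavity gives $J(u,\lambda)-F^*\le5\theta\Delta$. In both cases $J(u,\lambda)-F^*-5\theta\Delta\le10\theta\gamma$. Dividing by $1+5\theta\le4/3$, we obtain

$$L(u,\lambda;\tilde r)+\tfrac32\langle\lambda,\mu/\bar y\rangle\le F^*+10\theta\gamma.$$

Now take $u=\lambda\tilde r$ and use (B.5). This shows that $G(\pi)\le14\theta\gamma$.

**The new anchor.** The mixture chosen by the algorithm also has $G\le14\theta\gamma$. For that mixture, Assumption 1 gives $f(\omega^+)\le\tilde r^2$. So the maximum in $G$ is at least $F^*$, while $\bar\psi\le\psi(\bar y)\le F^*$. It follows that

$$\max_{\lambda\in\Lambda}\big\langle\lambda,f(\omega^+)+\tfrac32\mu/\bar y\big\rangle\le F^*+14\theta\gamma,\qquad\psi(\bar y)\ge F^*-14\theta\gamma.$$

The number $\kappa$ exists by continuity, and $\kappa\ge2/3$. Hence $\lambda^+\in\Lambda$, $\lambda^+\ge\mu$, and $\mu/\lambda^+\le\frac32\mu/\bar y$. Since $\psi(\bar y)\le1$,

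$$\psi(\lambda^+)\ge\kappa\psi(\bar y)\ge\psi(\bar y)-\|\mu\|_1\ge F^*-15\theta\gamma.$$

As $15\theta=1/2$, the output is a $(\gamma/2,\mu)$-anchor. □

## C PROOF OF THEOREM 1

The following bound on the size of $Z$ serves both hint rules.

**Lemma C.1.** *Consider a $(\gamma,\mu)$-anchor with $F^*\le1$ and $\gamma\le2$. Let $(u,\lambda)\in Z$ and $\zeta_i=(u_i-\hat u_i)/\sqrt{K\gamma\lambda_i^0}$. Then $\sum_{i\in I}c_i\le1$, $|u_i-\hat u_i|\le4$ for all $i$, and*

$$\sum_{i:\ \mu_i=c_i/K^2}\zeta_i^2\le32K,\qquad\sum_{i\notin I:\ \mu_i=K^{-3}}|\zeta_i|\le11K.$$

*Proof.* Put $A_i=(u_i-\lambda_ir_i^0)^2/\lambda_i$ and $h_i=\lambda_i/\lambda_i^0$. Identity (3), the definition of $Z$ and the anchor property give

$$\sum_iA_i+\sum_i\mu_ih_i\le2\gamma,\qquad F(\omega^0)-\langle\lambda,f^0\rangle\le2\gamma.\tag{C.1}$$

Let $\eta$ attain (1) at $\omega^0$. Then $\eta\le F(\omega^0)\le3$, so $f_i^0-\eta\ge f_i^0/2>3$ on $I$. By (1), $\sum_{i\in I}c_i\le1$. Also by (1),

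$$F(\omega^0)-\langle\lambda,f^0\rangle\ge\sum_i(c_i-\lambda_i)(f_i^0-\eta)_+.$$

Together with (C.1), this gives

$$\sum_{i\in I}(c_i-\lambda_i)f_i^0\le4\gamma.\tag{C.2}$$

Since $c_if_i^0\le F(\omega^0)\le3$, we have $\lambda_ir_i^0\le c_ir_i^0\le\sqrt3$. Thus $u_i\le\sqrt3+\sqrt{A_i}\le4$. Both $u_i$ and $\hat u_i$ therefore lie in $[0,4]$.

Next, writing $u_i=\lambda_ir_i^0\pm\sqrt{\lambda_iA_i}$ gives

$$K\gamma\,\zeta_i^2\le\begin{cases}h_i(12\lambda_i+2A_i),&i\notin I,\\[2pt]2(c_i/\lambda_i^0)\big(A_i+(c_i-\lambda_i)f_i^0\big),&i\in I.\end{cases}$$

If $\mu_i=c_i/K^2$, then $\lambda_i\le K^2\mu_i$ and $h_i\le c_i/\lambda_i^0\le K^2$. By (C.1) and (C.2), the right sides for these clients sum to at most $K^2(24\gamma+8\gamma)$. This proves the first displayed bound.

If $i\notin I$ and $\mu_i=K^{-3}$, then $\zeta_i^2\le12K^2(\lambda_i+A_i)\,\mu_ih_i/\gamma$. We have $\sum_i(\lambda_i+A_i)\le5$ and $\sum_i\mu_ih_i/\gamma\le2$. Cauchy–Schwarz bounds the second sum by $K\sqrt{120}\le11K$. □

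*Proof of Theorem 1.* **One phase.** Take $K=\lceil\theta^{-1}\sqrt{\tau/\gamma}\rceil$, $\mu=c/K^2$ and $M=32K/\theta^2$. Then $\|\mu\|_1\le\theta^2\gamma$. Expanding $\|v_{t+1}-u\|_{1/\lambda^0}^2$ for the gradient rule and telescoping gives

$$\sum_t\Big(2\langle g_t,u-v_t\rangle-\theta K\|g_t\|_{\lambda^0}^2\Big)\le\frac{\|u-v_1\|_{1/\lambda^0}^2}{\theta K}.\tag{C.3}$$

On $Z$, Lemma C.1 bounds the right side by $32K\gamma/\theta=M\theta\gamma$. So (4) holds for some $t$, and the phase halves $\gamma$ in $O(\sqrt{\tau/\gamma})$ runs. The next phase uses a smaller $\mu$, and decreasing $\mu$ preserves the anchor property.

**The outer loop.** After three phases the anchor has $\gamma=1/4$. If there is no restart at that point, then $F^*\ge1/4$, and the final error is at most $\epsilon/4\le\epsilon F^*$. Every phase that is executed has $\gamma>\epsilon/4$. Each restart halves the objective. So a starting model with $F(\omega)\le\rho F^*$ leads to at most $\log_2\rho$ restarts. Summing a geometric series, the number of runs is $O(\sqrt\tau\log\rho+\sqrt{\tau/\epsilon})$.

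**The starting model.** It remains to obtain $\rho=5$ in $O(\sqrt\tau)$ runs. Take $\lambda^0=c/\tau$, $\mu=0$, $v_1=0$ and $K=\lceil\sqrt{\tau/\theta}\rceil$. Initialize as in Algorithm 1 and make $K$ steps. After every step, set $x=y_tr_t$ and $\Phi=\psi(y_t)$, and also update $v_t$ by the gradient rule.

Lemma B.1 uses neither the anchor property nor any normalization, so it applies to these steps. Average (B.1) over them. The terms $D(y)-\Phi$ telescope, and $0\le\psi\le F^*$ on $\Lambda$. With (C.3) and the uniform average $\bar r$, we get for all $\lambda\in\Lambda'$

$$L(u,\lambda;\bar r)\le2F^*+\frac{\|u\|_{1/\lambda^0}^2}{\theta K^2}\le2F^*+\sum_i\frac{u_i^2}{\lambda_i}.$$

The last step uses $\lambda\le\tau\lambda^0$. Taking $u=\lambda\bar r/2$ gives $\langle\lambda,\bar r^2\rangle\le4F^*$ on $\Lambda'$. Hence the average model has $F\le4F^*/(1-\theta)\le5F^*$. □

## D PROOF OF THEOREM 2

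We use Grünbaum's inequality in the following form (Lovász and Vempala, 2007). Under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.

**Parameters.** Let $\epsilon'=\theta^2\epsilon/8$ and $K=90\,T_\alpha(\epsilon)$. Then $\mathcal E(K)\le\epsilon/8100\le\epsilon'$. Put $S_0=\{i\le K:c_i\ge\epsilon'\}$ and

$$\mu_i=\begin{cases}\epsilon'/K,&i\in S_0,\\ \min\{c_i,1/K\}/K^2,&i\notin S_0.\end{cases}$$

Then $0<\mu\le c$, and $\mu_i\le\epsilon'/K$ for all $i\le K$. Therefore $\|\mu\|_1\le2\epsilon'\le\theta^2\gamma$ whenever $\gamma>\epsilon/4$.

Within a phase, let $S=S_0\cup\{i\in I:c_i>1/K\}$. Lemma C.1 gives $|S|\le2K$. Every client outside $S$ is covered by one of the two sums in that lemma. For a sufficiently large absolute constant $C$, set

$$\ell=C\log(K/\epsilon'),\qquad M=\lceil250K\ell^2/\theta^2\rceil,\qquad\sigma_i=\frac\theta\ell\sqrt{K\gamma\lambda_i^0}.$$

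Let $\xi_1,\dots,\xi_n$ be independent with density $e^{-|\xi|}/2$. The centroid rule uses the law $P$ of $\hat u+s\xi$, where $s_i=\sigma_i$ for $i\notin S$ and $s_i=\max\{\sigma_i,1\}$ for $i\in S$.

**Condition (4) holds.** Suppose that some $(u,\lambda)\in Z$ violates (4) for every $t\le M$. Then each $g_t$ is nonzero. The inequality of arithmetic and geometric means gives

$$\langle g_t,u-v_t\rangle>\theta\sqrt{K\gamma}\,\|g_t\|_{\lambda^0}=\ell\|\sigma g_t\|_2.\tag{D.1}$$

Let $H=\{w:\langle g_t,w-v_t\rangle\ge0\text{ for all }t\le M\}$. Each cut passes through the mean of a log-concave density, so $P(H)\le(1-1/e)^M$.

Let $Q$ be the law of $u+\sigma\xi$. For $|a|\le1/2$ we have $\mathbb Ee^{a\xi_i}=(1-a^2)^{-1}\le e^{2a^2}$. So every unit vector $w$ satisfies $\Pr(\langle w,\xi\rangle\le-\ell)\le e^{(1-\ell)/2}$. For $C$ large, this is at most $1/(2M)$. By (D.1) and a union bound, $Q(H)\ge1/2$. The data processing inequality now gives

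$$\mathrm{KL}(Q\|P)\ge Q(H)\log\frac1{P(H)}-\log2\ge\frac M5-1.\tag{D.2}$$

On the other hand, with $d_i=|u_i-\hat u_i|$, direct integration gives

$$\mathrm{KL}(Q\|P)=\sum_i\Big(\log\frac{s_i}{\sigma_i}+\frac{d_i+\sigma_ie^{-d_i/\sigma_i}}{s_i}-1\Big).$$

For $i\notin S$, the summand is $a+e^{-a}-1\le\min\{a,a^2\}$ with $a=\ell|\zeta_i|/\theta$. By Lemma C.1, these terms sum to at most $43K\ell^2/\theta^2$.

For $i\in S$, we have $d_i\le4$ and $\lambda_i^0\ge\min\{\epsilon'/K,K^{-3}\}$. Since $\gamma\ge\epsilon'$, the summand is at most $\log(30\ell K/\epsilon')+4$. This is at most $\ell$ for $C$ large.

Thus $\mathrm{KL}(Q\|P)\le44K\ell^2/\theta^2$, which contradicts (D.2).

**Counting runs.** By Lemma 2, each phase halves $\gamma$ in $O(K\ell^2)$ runs. Start the outer loop from the model in (2). As in Appendix C, it returns a model with relative error at most $\epsilon$ after $O(\log(2\tau/\epsilon))$ phases. Since $c_i\le K\min\{c_i,1/K\}$, we have $\tau\le K+K^3\mathcal E(K)\le2K^3$. The total is therefore $O(K\ell^3)$. □

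## E PROOF OF THEOREM 3

We build an instance in which each base model harms one group of clients, so a fair model must mix many base models. Staggered offsets, a device used by Guzmán and Nemirovski (2015), ensure that one run reveals only a few of them. Carmon et al. (2021) similarly hide the pieces of a hard function among randomly chosen losses.

**Groups.** Let $M=800T$ and $R=\sum_{i>2M}\min\{c_i,1/M\}$. Then $\mathcal E(2M)\le R/(4M^2)$. If $R=0$, the claimed bound is trivial, so assume $R>0$. Put

$$q=\min\Big\{\frac1M,\ \max\Big\{c_{2M},\frac R{4M}\Big\}\Big\}.$$

We form $N$ disjoint groups of even-numbered clients, each with total cap at least $q$, such that

$$N\ge M,\qquad Nq\ge R/8.\tag{E.1}$$

The numbers $\min\{c_i,1/M\}$ for even $i\ge2M$ are at most $q$ and sum to at least $R/2$. Greedy grouping therefore gives at least $\lfloor R/(4q)\rfloor$ groups. This proves (E.1) if $R/(4q)\ge M$. Otherwise $q>R/(4M)$, which forces $q\le c_{2M}$. In that case use the $M$ singletons $2,4,\dots,2M$.

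The odd-numbered clients belong to no group. Their total cap is at least $\tau/2\ge1$.

**The instance.** Fix $0<a\le\min\{M,N/M^2\}$, and put $\delta=a/M^2$ and $s=5a/M$. Let $\mathcal W$ be the simplex with vertices $v=(t,k)\in[M]\times[N]$. Declare each vertex *good* independently with probability $1/N$, and *bad* otherwise. Every client in group $j$ has loss $r_j(\omega)^2$, where $r_j(\omega)=\sum_v\omega_vX_{j,v}$ and

$$X_{j,(t,k)}=\begin{cases}1+t\delta+a\mathbf 1\{j=k\},&(t,k)\text{ good},\\1+M\delta+2a,&(t,k)\text{ bad}.\end{cases}$$

Every other client has all features equal to $1+s$, and hence constant loss $(1+s)^2$. Each loss is the squared error of one sample with label zero, and $F^*\ge1$.

The number of $k$ for which some $(t,k)$ is good is binomial with mean at least $M/2$. By Chebyshev's inequality, it is at least $M/4$ with probability at least $1-8/M\ge0.99$. On that event, mix uniformly one good vertex for each such $k$. This gives $r_j\le1+M\delta+4a/M=1+s$ for all $j$, so

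$$F^*\le(1+s)^2.\tag{E.2}$$

**Simulating a run.** Let $w_j$ be the total weight of group $j$, normalized so that $\sum_jw_j=1$. If all group weights vanish, every model is a minimizer, and the run is answered as if they were equal. Ties are broken by least Euclidean norm. We show how to compute the answer while inspecting the status of few vertices.

Define the scores

$$\varphi^\pm(t,k)=t\delta+aw_k(1\pm a).$$

In the first stage, inspect vertices in increasing order of $\varphi^+$ until reaching a good one, which may already be known. Let $z$ be its score $\varphi^+$. If no vertex is good, the whole instance is now known and we stop. In the second stage, inspect all remaining vertices with $\varphi^-\le z$.

These inspections determine the answer. A bad vertex has a strictly larger feature than a good vertex in every group. So any minimizer $\omega$ is supported on good vertices. Its values $r_j$ are then at least $1$ and differ by at most $a$. With $U=\sum_jw_jr_j$, this gives $r_j/U\in[1-a,1+a]$.

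By first-order optimality, each vertex $(t,k)$ in the support of $\omega$ minimizes

$$t\delta+aw_kr_k/U$$

among the good vertices. This quantity lies between $\varphi^-(t,k)$ and $\varphi^+(t,k)$. Hence every vertex in the support has $\varphi^-\le z$ and has been inspected. So the set of minimizers, and the losses at each of them, can be computed from the inspected good vertices.

**Few good vertices are found.** The first stage finds at most one new good vertex. A vertex inspected in the second stage has $\varphi^-\le z\le\varphi^+$. For fixed $k$, this confines $t\delta$ to an interval of length $2a^2w_k$. The second stage therefore inspects at most

$$\sum_k\Big(1+\frac{2a^2w_k}\delta\Big)=N+2aM^2\le3N$$

vertices. Condition on the algorithm's random seed and all earlier inspections. Each uninspected vertex is still good with probability $1/N$. So a run finds at most four new good vertices in expectation. By Markov's inequality, all runs together find at most $40T$ with probability at least $0.9$.

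**The output is unfair.** The output $\hat\omega$ depends only on the seed and the inspections. Its expected mass on uninspected good vertices is thus at most $1/N$. That mass is at most $1/2$ with probability at least $1-2/N$.

Suppose that these two events and (E.2) all hold, which has probability above $4/5$. Choose a set $V$ of $40T=M/20$ groups that contains $k$ for every inspected good vertex $(t,k)$. The sum $\sum_{j\in V}(X_{j,v}-1)$ is nonnegative for every vertex $v$. It is at least $a$ if $v$ is bad, or good and inspected. Hence

$$\sum_{j\in V}\big(r_j(\hat\omega)-1-s\big)\ge\frac a2-\frac{Ms}{20}=\frac a4.$$

Let $\lambda\in\Lambda$ put mass $q$ on each group in $V$, and the rest on odd-numbered clients. Jensen's inequality gives

$$\sqrt{F(\hat\omega)}\ge\langle\lambda,r(\hat\omega)\rangle\ge1+s+qa/4.\tag{E.3}$$

By averaging, there is a fixed instance on which (E.2) and (E.3) hold with probability at least $4/5$. Since $s\le5$, they imply $F(\hat\omega)/F^*\ge1+qa/12$.

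Now choose $a=\min\{M,N/M^2\}$. From (E.1) and $qM\ge\min\{1,R/4\}$,

$$qa\ge\min\Big\{1,\frac R{8M^2}\Big\}\ge\frac12\min\{1,\mathcal E(2M)\}.$$

This proves the first claim. If the algorithm reaches relative error $\epsilon<1/24$ with probability at least $1/2$, then $\mathcal E(1600T)\le24\epsilon$. Thus $\mathcal E(8000T)\le\epsilon$, which proves the second claim. □

## F PROOF OF THEOREM 4

**First upper bound.** The function $h(x)=\sqrt{1/2-\log x}$ is decreasing and convex on $(0,1]$. So $\sqrt{f_i+1/2}=h(e^{-f_i})$ is convex. Adding $1/2$ to every loss changes no minimizer. Theorem 2 then gives additive error at most $\epsilon(F^*+1/2)$.

**Second upper bound.** We use entropic mirror ascent with unit step, following the argument of Arimoto (1972). Start at $\lambda_1=c/\tau$. Let $\omega_t$ be the result of the run with weights $\lambda_t$, and set

$$\lambda_{t+1}=\arg\max_{\lambda\in\Lambda}\big\{\langle\lambda,f(\omega_t)\rangle-\mathrm{KL}(\lambda\|\lambda_t)\big\}.$$

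For $\omega'\in\mathcal W$ and $s\in[0,1]$, exp-concavity gives

$$f_i((1-s)\omega_t+s\omega')\le f_i(\omega_t)-\log\big(1-s+se^{f_i(\omega_t)-f_i(\omega')}\big).$$

Average with weights $\lambda_t$, use the optimality of $\omega_t$, and differentiate at $s=0$. This yields $\sum_i\lambda_{t,i}e^{f_i(\omega_t)-f_i(\omega')}\le1$. By the Gibbs variational inequality,

$$\langle\lambda_{t+1},f(\omega_t)\rangle-\mathrm{KL}(\lambda_{t+1}\|\lambda_t)\le\psi(\lambda_{t+1})\le F^*.$$

The three-point inequality for the update then gives, for every $\lambda\in\Lambda$,

$$\langle\lambda,f(\omega_t)\rangle\le F^*+\mathrm{KL}(\lambda\|\lambda_t)-\mathrm{KL}(\lambda\|\lambda_{t+1}).$$

We have $\mathrm{KL}(\lambda\|\lambda_1)\le\log\tau$, and the losses are convex. So the average of the first $T$ models has $F\le F^*+(\log\tau)/T$.

**Lower bound.** Let $M=800T$. If $\mathcal E(2M)=0$, then $T_\alpha(\epsilon)\le2M$ and there is nothing to prove. Otherwise use the instance of Appendix E with $a=\min\{1,N/M^2\}$. All features lie in $[1,4]$, where $x\mapsto e^{-x^2/32}$ is concave. Dividing the losses by $32$ therefore makes them exp-concave, with $F^*\le1/2$.

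By (E.2) and (E.3), the additive error is at least $qa/64$ with probability at least $4/5$. By (E.1) and $qM\ge\min\{1,R/4\}$,

$$qa\ge\min\{1/M,\ \mathcal E(2M)/2\}.$$

Success with probability at least $1/2$ requires $qa\le96\epsilon$. So either $M\ge1/(96\epsilon)$ or $\mathcal E(2M)\le192\epsilon$. In the second case $\mathcal E(28M)\le\epsilon$, and hence $T_\alpha(\epsilon)\le28M$. □
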